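# Global Optimality Bounds for One Sweep of Randomly Assembled ADMM in Nonconvex and Mixed-Integer Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomly assembled cyclic ADMM (RAC-ADMM) of Mihić, Zhu and Ye finds good solutions of large binary quadratic programs by optimizing over random blocks of variables, but their theory covers only convex problems. We bound its error relative to the global optimum, for linearly constrained problems with an indefinite Hessian and arbitrary compact local sets.

The sweep we analyze starts at the origin and solves each block globally. It multiplies the separable terms and the right-hand side by the fraction of variables visited so far. After one sweep with a suitable penalty parameter, the expected objective error and residual are $O(K\sqrt{n/s})$, provided the problem has an exact penalty constant of order one. Here $n$ is the number of variables, $s$ is the size of the first block, and $K$ is a Frobenius-type norm of the data. Later blocks may have any size, and a weaker bound holds without an exact penalty.

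For Max-Cut and Max-Bisection in $\pm1$ variables the rescaling has no effect. One unmodified iteration from the origin with $p$ equal blocks therefore attains the expected ratio $1-O(\sqrt{p/\bar d})$ on every unweighted graph of average degree $\bar d$. For bisections this uses a prescribed penalty and a final rebalancing.

We also determine the effect of the starting point for Max-Cut with weights in $[0,1]$ and sufficiently large equal blocks. The worst expected loss is of order $\sqrt p\,n^{3/2}$ from the origin, and of order $p\,n^{3/2}$ from a random cut when $p\le c\sqrt n$. From an arbitrary cut, with $p$ fixed and $n\to\infty$, the ratio guaranteed by subexponentially many sweeps is exactly $p/(2p-1)$.

## 1 Introduction

We study the quadratic model

$$
\begin{array}{cl}
\min\limits_x & f(x)=\sum_{i=1}^n g_i(x_i)+\frac12x^THx\\[3pt]
\text{s.t.} & Ax=\sum_{i=1}^nA_ix_i=b,\qquad x_i\in\mathcal X_i,\quad i=1,\dots,n.
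\end{array}
\tag{1}
$$

Each $\mathcal X_i\subset\mathbb R^{d_i}$ is compact and is scaled to lie in the Euclidean unit ball. Each $g_i$ is continuous. The matrix $H$ is symmetric and may be indefinite. Linear terms and diagonal blocks are absorbed into the $g_i$, so that $H_{ii}=0$. We write $\mathcal X=\prod_i\mathcal X_i$, assume that (1) is feasible, and denote its optimal value by $f^*$. A variable $x_i$ may be binary, integer or continuous. It may also be a group of scalar variables tied together by local constraints.

The augmented Lagrangian of (1) is

$$L_\beta(x;y)=f(x)-y^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .$$

Mihić, Zhu and Ye [17] proposed the following iteration:

$$
\text{RAC-ADMM}:=\begin{cases}
\text{draw a uniformly random ordered partition }S_1,\dots,S_p\text{ of }\{1,\dots,n\};\\
\text{for }j=1,\dots,p,\text{ minimize }L_\beta(\,\cdot\,;y^k)\text{ over }x_{S_j},\text{ with the other variables fixed};\\
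y^{k+1}=y^k-\beta(Ax^{k+1}-b).
\end{cases}
\tag{2}
$$

They proved convergence in expectation for convex equality-constrained quadratic programs. They also applied (2) to binary portfolio selection, quadratic assignment, Max-Cut and Max-Bisection. Under a time limit it often found better solutions than a commercial solver applied to the whole problem. They gave no guarantee for these problems. This raises a basic question: how close does a sequence of exact solves on small random blocks come to the global optimum?

Existing ADMM theory does not answer it. The cyclic multi-block method can diverge on convex problems [8], and the analyses of its randomized versions in [9, 17, 20] assume convexity. Nonconvex analyses such as [14, 21] give stationary points. Exact optimization over small working sets gives blockwise optimal points [22]. The ADMM variant in [19] reaches global solutions of mixed-integer linear programs, but does so by accumulating nonconvex cuts.

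The closest results concern dense combinatorial problems. Approximation schemes for them were given in [3, 11], and subexponential schemes for sparser graphs in [10]. Mathieu and Schudy [15] run a random-order greedy pass from *every* assignment of a seed set and keep the best outcome. The optimal *value* of a random subproblem was studied in [2, 4, 18]. Bender and Krauthgamer [6], Bei and Wu [5] and He [12] recently showed that $O(\epsilon^{-2})$ sampled vertices determine the Max-Cut value within $\epsilon n^2$. The paper [5] also treats constraint satisfaction, and [6] recovers a cut through an auxiliary optimization problem.

RAC-ADMM neither tries all seeds nor solves a recovery problem. It commits to one minimizer of a small block, which is fitted to that block's sampling noise, and continues from there. We prove two things about this procedure.

First, the commitment is safe (Theorem 2.2). With the origin as starting point and a simple rescaling, a whole sweep loses only $O(K\sqrt{n/s})$ when (1) has an exact penalty constant of order one. This is the order of the sampling error in the first block alone. The result allows linear constraints, handled by the usual quadratic penalty, and needs no discretization of the sets $\mathcal X_i$.

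Second, we give matching upper and lower bounds for the unmodified method on Max-Cut, for three kinds of starting point (Theorems 3.1–3.3). In the parameter ranges stated there, the origin is provably better than a random cut in the worst case, and a random cut is better than an arbitrary one.

Several ingredients are borrowed. Extrapolating a partial assignment goes back to [15], and scaling a right-hand side by the observed fraction is standard in online linear programming [1]. Symmetrization followed by contraction was applied to random submatrices by Rudelson and Vershynin [18]. Our two lemmas imply the Max-Cut value estimate of [5, 6, 12], for which we claim no novelty, and Lemma 2.4 is similar in spirit to the cut recovery in [6]. The new step is to show that block minimization itself preserves the quality of a partial solution, with errors that can be summed over the sweep.

Section 2 describes the sweep and proves the general bound. Section 3 treats graph problems and the lower bounds. Section 4 is a summary. Throughout, $C$ and $c$ denote positive absolute constants.

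## 2 One Sweep of RAC-ADMM

### 2.1 The algorithm

Fix positive block sizes $s_1=s,s_2,\dots,s_p$ with sum $n$, where $p\ge2$. Draw the ordered partition uniformly, and put

$$U_j=S_1\cup\dots\cup S_j,\qquad \delta_j=|U_j|/n .$$

Start from $x^0=0$ and $y^0=0$. The origin need not belong to $\mathcal X$.

Restricting to $U_j$ shrinks the coupling term by about $\delta_j^2$, but shrinks the separable terms only by about $\delta_j$. To restore the balance, for $x$ vanishing outside $U_j$ define

$$
L^{(j)}(x)=\delta_j\sum_{i\in U_j}g_i(x_i)+\tfrac12x^THx+\tfrac\beta2\|Ax-\delta_jb\|^2 .
$$

The sweep is

$$
\text{Scaled sweep}:=\begin{cases}
\text{for }j=1,\dots,p,\text{ keep }x_{U_{j-1}}\text{ fixed and keep }x_i=0\text{ for }i\notin U_j;\\
\text{set }x_{S_j}\text{ to a global minimizer of }L^{(j)}\text{ over }\prod_{i\in S_j}\mathcal X_i .
\end{cases}
\tag{3}
$$

Here and in Section 3, ties are broken by any fixed rule that does not look at later blocks. The output is $x^1\in\mathcal X$.

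The subproblems in (3) have the same size and type as those in (2), and $L^{(p)}=L_\beta(\,\cdot\,;0)$. If all $g_i=0$ and $b=0$, then (3) is exactly the first sweep of (2) from $(0,0)$.

### 2.2 Global optimality of the sweep

#### 2.2.1 Preliminaries

Let $\gamma_i=\max_{\mathcal X_i}|g_i|$, and define

$$
K^2=n\|H\|_F^2+\|A\|_F^2+\sum_i\gamma_i^2,\qquad \tau=K\sqrt{n/s}.
$$

We exclude the trivial case $K=0$. For equal blocks, $\tau=\sqrt p\,K$.

We use two published inequalities. All $\sigma$'s in this section are independent uniform signs.

*Vector contraction* [16]. Let $\psi_k$ and $\phi_k$ be continuous on a compact set $\Theta$, with $\psi_k$ real-valued and $\phi_k$ vector-valued. If $|\psi_k(\theta)-\psi_k(\theta')|\le\|\phi_k(\theta)-\phi_k(\theta')\|_2$ for all $k,\theta,\theta'$, then

$$
\mathbb E\max_\Theta\sum_k\sigma_k\psi_k(\theta)\le\sqrt2\,\mathbb E\max_\Theta\sum_{k,l}\sigma_{kl}\,\phi_k(\theta)_l .
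$$

*Efron–Stein inequality* [7, Theorem 3.1]. Let $Z$ be a function of the $\sigma_k$, and let $Z^{(k)}$ be its value when $\sigma_k$ is replaced by an independent copy. Then $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z^{(k)})_+^2$.

We next define a quantity that measures how well the unvisited variables can imitate the visited ones. Let $\theta=(\lambda_0,\lambda,w)$, where $\lambda_0\in\mathbb R$, $\lambda$ has the dimension of $b$, and $w$ has the dimension of $x$. Put

$$
h_i(\theta)=\max_{\xi\in\mathcal X_i}\Big\{\lambda_0g_i(\xi)+\big(A_i^T\lambda+(Hw)_i\big)^T\xi\Big\}.
$$

For positive weights $a=(a_1,\dots,a_n)$, define the Euclidean norm

$$
\|\theta\|_a^2=\lambda_0^2+\|\lambda\|^2+\frac1{2n}\sum_l\frac{\|w_l\|^2}{a_l}.
$$

Given $U\subset\{1,\dots,n\}$ with $\delta=|U|/n\in(0,1)$ and complement $R$, take $a_l=1/\delta$ on $U$ and $a_l=1/(1-\delta)$ on $R$. Then $\sum_la_l=2n$. Define

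$$
\Delta(U)=\max_{\|\theta\|_a\le1}\Big\{\frac1\delta\sum_{i\in U}h_i(\theta)-\frac1{1-\delta}\sum_{i\in R}h_i(\theta)\Big\}\ \ge0 .
$$

#### 2.2.2 Expected objective error and residual

**Assumption 2.1.** *The numbers $\kappa,\Gamma\ge0$ satisfy*
$$f(x)+\kappa\|Ax-b\|\ge f^*-\Gamma\qquad\text{for all }x\in\mathcal X .$$

The assumption always holds with $\kappa=0$ and $\Gamma=f^*-\min_{\mathcal X}f$. When $\Gamma=0$, we call $\kappa$ an exact penalty constant. Such a constant exists whenever $\mathcal X$ is finite.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds. Let $x^1$ be the output of (3) with $\beta>0$, and put*
$$\epsilon_\beta=\tau+\frac{1+\kappa}\beta+\sqrt{\frac\Gamma\beta}.$$
*Then*
$$
\mathbb Ef(x^1)\le f^*+C\beta\tau\epsilon_\beta,\qquad \big(\mathbb E\|Ax^1-b\|^2\big)^{1/2}\le C\epsilon_\beta .
$$
*In particular:*

1. *If $\Gamma=0$ and $\beta=(1+\kappa)/\tau$, the two error bounds are $C(1+\kappa)\tau$ and $C\tau$.*
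2. *If $\kappa=0$ and $\beta=1/\tau$, both are at most $C(\tau+\sqrt{\tau\Gamma})$.*
3. *If there are no linear constraints, then $\mathbb Ef(x^1)\le f^*+C\tau$.*

The bound does not depend on $s_2,\dots,s_p$. One global solve on $s$ variables, followed by one pass of single-variable updates, has the same guarantee.

**Example 2.1.** Consider a cardinality-constrained problem, such as the binary Markowitz model of [17]. Let $\mathcal X_i=\{0,1\}$, $|H_{il}|\le1$ and $\gamma_i\le n$, so that $f$ has scale $n^2$. Changing one variable changes $f$ by at most $3n$. Write the cardinality constraint with $A=3n\,e^T$, where $e$ is the all-ones vector. Then Assumption 2.1 holds with $\kappa=1$ and $\Gamma=0$, and $K^2\le11n^3$. With $\beta=2/\tau$, one scaled sweep has expected objective error at most $Cn^2/\sqrt s$ and expected cardinality error at most $Cn/\sqrt s$.

The proof of Theorem 2.2 has four steps:

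1. For a random set $U$, the quantity $\Delta(U)$ is small (Lemma 2.3).
2. Every assignment on $U$ has a random continuation that matches it up to $\Delta(U)$ (Lemma 2.4).
3. Exact minimization on the next block does at least as well as this continuation, and the errors are summable.
4. Assumption 2.1 controls the residuals along the sweep.

**Lemma 2.3.** *If $U$ is a uniformly random subset of size $\delta n$, where $0<\delta<1$, then*
$$\mathbb E\Delta(U)^2\le\frac{256K^2}{\delta(1-\delta)} .$$

*Proof.* Put $\chi=\delta(1-\delta)$. By definition,
$$\chi\Delta(U)=\max_{\|\theta\|_a\le1}\sum_i(\mathbf 1_U(i)-\delta)h_i(\theta).$$
The feasible ball depends on $U$, so we enlarge it before symmetrizing. Let $U'$ be an independent copy of $U$, with weights $a'$, and put $\rho=a+a'$. Since $\|\theta\|_\rho\le\|\theta\|_a$ and $\mathbb E\mathbf 1_{U'}(i)=\delta$,
$$
\chi\Delta(U)\le\mathbb E[Y\mid U],\qquad Y=\max_{\|\theta\|_\rho\le1}\sum_i\big(\mathbf 1_U(i)-\mathbf 1_{U'}(i)\big)h_i(\theta).
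$$
Hence $\chi^2\,\mathbb E\Delta(U)^2\le\mathbb EY^2$.

Let $T$ be the symmetric difference of $U$ and $U'$. Match $U\setminus U'$ to $U'\setminus U$ by a uniformly random bijection. Condition on $U\cap U'$ and on the resulting unordered pairs $\{i_k<i_k'\}$. This fixes $T$ and $\rho$, and the member of each pair that belongs to $U$ is decided by an independent fair coin. Therefore $Y\le Z+Z'$, where
$$
Z=\max_{\|\theta\|_\rho\le1}\sum_k\sigma_kh_{i_k}(\theta),\qquad Z'=\max_{\|\theta\|_\rho\le1}\sum_k(-\sigma_k)h_{i_k'}(\theta).
$$
All of $Y,Z,Z'$ are nonnegative, because $h_i(0)=0$.

Define $B_i\theta=(\gamma_i\lambda_0,\ A_i^T\lambda+(Hw)_i)$. Since $\mathcal X_i$ lies in the unit ball,
$$|h_i(\theta)-h_i(\theta')|\le\sqrt2\,\|B_i(\theta-\theta')\|.$$
The squared Hilbert–Schmidt norm of $B_i$ with respect to $\|\cdot\|_\rho$ is
$$
M_i=\gamma_i^2+\|A_i\|_F^2+2n\sum_{l\ne i}\rho_l\|H_{il}\|_F^2 .
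$$

Put $M=\sum_kM_{i_k}$. Under the conditioning, vector contraction and the Cauchy–Schwarz inequality give $\mathbb EZ\le2\sqrt M$. If $\theta^*$ attains $Z$, then
$$(Z-Z^{(k)})_+\le|\sigma_k-\sigma_k'|\,|h_{i_k}(\theta^*)|,$$
where $\sigma_k'$ is the independent copy. The Efron–Stein inequality now gives $\operatorname{Var}Z\le2\max_{\|\theta\|_\rho\le1}\sum_kh_{i_k}(\theta)^2\le4M$. Thus $\mathbb EZ^2\le8M$. The same argument applies to $Z'$. Removing the conditioning,
$$\mathbb EY^2\le16\,\mathbb E\sum_{i\in T}M_i .$$

We have $\Pr(i\in T)=2\chi$. For $l\ne i$, direct counting gives
$$
\mathbb E[\mathbf 1_T(i)\rho_l]=2\Pr(i\in T\mid l\in U)+2\Pr(i\in T\mid l\notin U)=2\,\frac{4n\chi-1}{n-1}\le8\chi,
$$
where we used $4\chi\le1$. It follows that $\mathbb E\sum_{i\in T}M_i\le16\chi K^2$, which proves the lemma. ∎

**Lemma 2.4.** *Let $U$ have size $\delta n$, where $0<\delta<1$, and let $R$ be its complement. Let $x_i\in\mathcal X_i$ for $i\in U$, and $x_i=0$ on $R$. There are independent, finitely supported random variables $z_i\in\mathcal X_i$, $i\in R$, with the following property. Extend $z$ by zero on $U$, and for $\alpha\in[0,1]$ define*
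$$
u=\frac x\delta,\qquad v=\frac{\mathbb Ez}{1-\delta},\qquad u_\alpha=(1-\alpha)u+\alpha v,\qquad r(\alpha)=Au_\alpha-b,
$$
$$
t(\alpha)=\frac{1-\alpha}\delta\sum_{i\in U}g_i(x_i)+\frac\alpha{1-\delta}\sum_{i\in R}\mathbb Eg_i(z_i)+\frac12u_\alpha^THu_\alpha .
$$
*Then*
$$|t(\alpha)-t(0)|\le\sqrt2\,\alpha\Delta(U),\qquad\|r(\alpha)-r(0)\|\le\alpha\Delta(U).$$

*Proof.* Consider the points
$$
P=\Big(\tfrac1\delta\textstyle\sum_Ug_i(x_i),\ Au,\ Hu\Big),\qquad Q=\Big(\tfrac1{1-\delta}\textstyle\sum_R\mathbb Eg_i(z_i),\ Av,\ Hv\Big).
$$
As the laws of the $z_i$ vary, $Q$ ranges over a compact convex set. Indeed, this set is a linear image of the product of the convex hulls of the compact sets $\{(g_i(\xi),\xi):\xi\in\mathcal X_i\}$.

Its support function is $(1-\delta)^{-1}\sum_Rh_i(\theta)$, while $\langle\theta,P\rangle\le\delta^{-1}\sum_Uh_i(\theta)$. By the minimax theorem,
$$
\min_Q\max_{\|\theta\|_a\le1}\langle\theta,P-Q\rangle=\max_{\|\theta\|_a\le1}\min_Q\,\langle\theta,P-Q\rangle\le\Delta(U).
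$$
Choose laws attaining the minimum. Then $|\langle\theta,P-Q\rangle|\le\Delta(U)\|\theta\|_a$ for every $\theta$.

Taking $\theta=(0,\lambda,0)$ gives $\|A(u-v)\|\le\Delta(U)$, which is the residual bound. Next take $\theta=(1,0,w)$ with $w=(u+u_\alpha)/2$. Since $\|w_l\|\le a_l$ and $\sum_la_l=2n$, we have $\|\theta\|_a\le\sqrt2$. The identity $t(\alpha)-t(0)=-\alpha\langle\theta,P-Q\rangle$ gives the objective bound. ∎

The continuation $z$ is used only in the analysis. The algorithm never computes it.

*Proof of Theorem 2.2.* Let $x$ be the partial assignment after block $j$, and put $u=x/\delta_j$. Define
$$
t_j=\frac1{\delta_j}\sum_{i\in U_j}g_i(x_i)+\frac12u^THu,\qquad r_j=Au-b,\qquad \ell_j=t_j+\frac\beta2\|r_j\|^2=\frac{L^{(j)}(x)}{\delta_j^2}.
$$
Thus $t_p=f(x^1)$ and $r_p=Ax^1-b$. Let $\bar r=\max_j(\mathbb E\|r_j\|^2)^{1/2}$, which is finite.

*One block.* Fix $1\le j<p$ and condition on $S_1,\dots,S_j$. Write $\mathbb E_j$ for the conditional expectation. Let $R$ be the complement of $U_j$, and put $N=|R|$ and $s'=s_{j+1}$. The block $S=S_{j+1}$ is a uniform $s'$-subset of $R$.

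Apply Lemma 2.4 to $U_j$ and $x$, so that $t(0)=t_j$ and $r(0)=r_j$. Draw $z$ independently of $S$. Let $t'$ and $r'$ be the values that $t_{j+1}$ and $r_{j+1}$ would take if the block were assigned $z_S$. Exact minimization gives
$$\ell_{j+1}\le t'+\tfrac\beta2\|r'\|^2. \tag{4}$$
The scaled candidate point is
$$
\frac{x+z_S}{\delta_{j+1}}=(1-\alpha_j)u+\alpha_j\frac n{s'}z_S,\qquad \alpha_j=\frac{\delta_{j+1}-\delta_j}{\delta_{j+1}},
$$
and its conditional mean is $u_{\alpha_j}$.

Two distinct elements of $R$ both lie in $S$ with probability $(1-\zeta)(s'/N)^2$, where
$$\zeta=\frac{N-s'}{s'(N-1)}\in[0,1/s'] .$$
If $N=1$, set $\zeta=0$. Since $H_{ii}=0$ and the $z_i$ are independent,
$$
\mathbb E_jt'=t(\alpha_j)-\tfrac12\alpha_j^2\zeta\,v^THv\le t(\alpha_j)+\frac{\alpha_j^2n^2}{2s'N}\|H_{RR}\|_F .
$$
Here we used $\|v\|^2\le n^2/N$. The pair probability is at most $(s'/N)^2$, so expanding the square shows that $\sum_{i\in S}A_iz_i$ has total variance at most $(s'/N)\|A_R\|_F^2$. Hence
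$$
\mathbb E_j\|r'\|^2\le\|r(\alpha_j)\|^2+\frac{\alpha_j^2n^2}{s'N}\|A_R\|_F^2 .
$$

Now average over the earlier blocks. We have $\mathbb E\|H_{RR}\|_F\le(N/n)\|H\|_F$ and $\mathbb E\|A_R\|_F^2=(N/n)\|A\|_F^2$. Put
$$
q_j=\frac{\alpha_j^2n}{s_{j+1}}=\frac{\delta_{j+1}-\delta_j}{\delta_{j+1}^2},\qquad D_j=\alpha_j\big(\mathbb E\Delta(U_j)^2\big)^{1/2}.
$$
Inequality (4), Lemma 2.4 and the Cauchy–Schwarz inequality give
$$
\mathbb E\ell_{j+1}\le\mathbb E\ell_j+(\sqrt2+\beta\bar r)D_j+\frac\beta2D_j^2+\frac{q_j}2\big(\|H\|_F+\beta\|A\|_F^2\big). \tag{5}
$$

For the first block, use the restriction of an optimal solution $x^*$ as the candidate. The same sampling calculation, with $N=n$, $z=x^*$ and $\alpha_0=1$, gives
$$
\mathbb E\ell_1\le f^*+\frac{q_0}2\big(\|H\|_F+\beta\|A\|_F^2\big),\qquad q_0=\frac ns . \tag{6}
$$

*Summing the errors.* For $j\ge1$ we have $q_j\le\delta_j^{-1}-\delta_{j+1}^{-1}$. Therefore $\sum_{j\ge0}q_j\le2n/s$. Also,
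$$
\frac{\alpha_j}{\sqrt{\delta_j(1-\delta_j)}}\le
\begin{cases}
2\sqrt2\,\big(\delta_j^{-1/2}-\delta_{j+1}^{-1/2}\big),&\delta_j\le\frac12,\\[3pt]
4\sqrt2\,\big(\sqrt{1-\delta_j}-\sqrt{1-\delta_{j+1}}\big),&\delta_j>\frac12 .
\end{cases}
$$
Both bounds telescope, and their total is at most $2\sqrt{2n/s}+4\le7\sqrt{n/s}$. By Lemma 2.3, $\sum_jD_j\le112\tau$, and hence $\sum_jD_j^2\le(112\tau)^2$.

Finally, $(n/s)\|H\|_F\le\tau$ and $(n/s)\|A\|_F^2\le\tau^2$. Summing (5) and (6) yields, for every $j$,
$$
\mathbb E\ell_j\le f^*+C\big(\tau+\beta\tau\bar r+\beta\tau^2\big). \tag{7}
$$

*The residuals.* For $j<p$, apply Lemma 2.4 again, now with $\alpha=1-\delta_j$. The completed point $\tilde x=x+z$ belongs to $\mathcal X$, and
$$
\mathbb E_jf(\tilde x)=t(\alpha),\qquad \mathbb E_j\|A\tilde x-b\|\le\|r(\alpha)\|+\|A\|_F .
$$
Assumption 2.1, applied to $\tilde x$, gives
$$
f^*-\Gamma\le t_j+\kappa\|r_j\|+(\sqrt2+\kappa)(1-\delta_j)\Delta(U_j)+\kappa K .
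$$
By Lemma 2.3, $(1-\delta_j)\,\mathbb E\Delta(U_j)\le16\tau$. Consequently
$$
\mathbb Et_j\ge f^*-\Gamma-\kappa\bar r-C(1+\kappa)\tau. \tag{8}
$$
For $j=p$, inequality (8) follows directly from Assumption 2.1.

Subtract (8) from (7) at an index attaining $\bar r$. This gives
$$
\frac\beta2\bar r^2\le\Gamma+\kappa\bar r+C\big((1+\kappa)\tau+\beta\tau\bar r+\beta\tau^2\big).
$$
Thus $\bar r^2\le C(\epsilon_\beta^2+\epsilon_\beta\bar r)$, and so $\bar r\le C\epsilon_\beta$. Substitute this into (7) with $j=p$. Since $f(x^1)\le\ell_p$ and $\beta\epsilon_\beta\ge1$, the objective bound follows.

Statements 1 and 2 are substitutions. For statement 3, take $A=0$, $b=0$ and $\kappa=\Gamma=0$. The sweep then does not depend on $\beta$, so statement 1 applies. ∎

**Corollary 2.5.** *Suppose there are no linear constraints. Suppose that block $j$ minimizes $L^{(j)}$ only up to an error $e_j$, with its assignment determined by $S_1,\dots,S_j$ and by randomness independent of the partition. Then*
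$$\mathbb Ef(x^1)\le f^*+C\tau+\sum_{j=1}^p\delta_j^{-2}\,\mathbb Ee_j .$$

*Proof.* Condition on the independent randomness. Add $\delta_{j+1}^{-2}e_{j+1}$ to the right side of (4), and treat the first block in the same way. All terms containing $\beta$ are absent. Summing as before proves the claim. ∎

## 3 Binary Problems

In this section all $p$ blocks have size $s=n/p$, and the algorithm is the unmodified iteration (2) with exact block solves.

Let $W\ne0$ be the weight matrix of a graph. It is symmetric and nonnegative, with zero diagonal, and $\omega$ denotes the total edge weight. For $x\in\{\pm1\}^n$,
$$
\operatorname{cut}(x)=\frac\omega2-f(x),\qquad f(x)=\frac14x^TWx .
$$
Thus $H=W/2$ and $g_i=0$. Max-Cut has no linear constraint, and Max-Bisection adds $e^Tx=0$. We write OPT for the optimal cut value of the problem under discussion.

In the $\{0,1\}$ variables of [17], the origin corresponds to the point $e/2$. It differs from the all-zero vector used in their Max-Cut experiments.

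### 3.1 Maximum cut and maximum bisection

**Theorem 3.1.**

(a) *For Max-Cut with $x^0=0$, and every $k\ge1$,*
$$\mathbb E\operatorname{cut}(x^k)\ge\mathrm{OPT}-C\sqrt{pn}\,\|W\|_F .$$

(b) *For Max-Cut with $x^0$ uniform on $\{\pm1\}^n$, and every $k\ge1$,*
$$\mathbb E\operatorname{cut}(x^k)\ge\mathrm{OPT}-Cp\sqrt n\,\|W\|_F .$$

(c) *For Max-Bisection with $n$ even, take $x^0=0$, $y^0=0$ and $\beta=\|W\|_F/\sqrt{2pn}$. Move $|e^Tx^1|/2$ uniformly chosen vertices from the larger side of $x^1$ to the smaller side. The resulting bisection has expected value at least $\mathrm{OPT}-C\sqrt{pn}\,\|W\|_F$.*

*For an unweighted graph of average degree $\bar d$, the expected ratio is therefore at least $1-C\sqrt{p/\bar d}$ in (a) and (c), and at least $1-Cp/\sqrt{\bar d}$ in (b).*

*Proof.* For Max-Cut, $K=\sqrt n\,\|W\|_F/2$. Sweeps after the first cannot decrease the cut, so it suffices to treat $k=1$. Part (a) is statement 3 of Theorem 2.2.

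For (b), let $R_j$ be the complement of $U_j$. Up to a constant, block $j$ minimizes
$$L^{(j)}+\sum_{i\in S_j}x_i\,(Hx^0_{R_j})_i .$$
It therefore minimizes $L^{(j)}$ up to the error $e_j=2\sum_{i\in S_j}|(Hx^0_{R_j})_i|$. Averaging first over $x^0$ and then over the partition gives
$$\mathbb Ee_j\le\frac2p\sum_i\|H_{i\cdot}\|\le\frac{2K}p .$$
Corollary 2.5 adds at most $\sum_j(p/j)^2\cdot2K/p\le4pK$ to the error.

For (c), let $x$ be any cut. Rebalancing destroys a given cut edge with probability at most $|e^Tx|/n$. Since $\omega\le n\|W\|_F/2$, the expected loss is at most $\|Ax\|$, where $A=\frac12\|W\|_F\,e^T$. With this scaling of the constraint, Assumption 2.1 holds with $\kappa=1$ and $\Gamma=0$, and $\tau=\sqrt{pn/2}\,\|W\|_F$.

The penalty parameter $2/\tau$ for $Ax=0$ equals the stated penalty parameter for $e^Tx=0$. Statement 1 of Theorem 2.2 bounds both the objective error and the rebalancing loss by $C\tau$.

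For the last assertion, use $\|W\|_F^2=n\bar d$ and $\mathrm{OPT}\ge\omega/2=n\bar d/4$. The latter holds for both problems. ∎

### 3.2 Sharpness of the bounds

For weights in $[0,1]$, the losses in (a) and (b) are at most $C\sqrt p\,n^{3/2}$ and $Cp\,n^{3/2}$. Both orders are attained, even after exponentially many sweeps.

**Theorem 3.2.** *There are absolute constants $c>0$ and $s_0$ with the following property. Let $s\ge s_0$ and $2\le p\le e^{cs}$, and let $n=ps$ be divisible by $4$. In each case below there is a Max-Cut instance with weights in $[0,1]$ such that, with probability at least $c$, the stated inequality holds for all $1\le k\le e^{cs}/p$.*

(a) *If $x^0=0$, then $\operatorname{cut}(x^k)\le\mathrm{OPT}-c\sqrt p\,n^{3/2}$.*

(b) *If $x^0$ is uniform on $\{\pm1\}^n$ and $p\le c\sqrt n$, then $\operatorname{cut}(x^k)\le\mathrm{OPT}-cp\,n^{3/2}$.*

*Proof.* Take vertex classes $V_1,V_2,V_3,V_4$ of sizes $n/4+\nu$, $n/4-\nu$, $n/4$, $n/4$, where $\nu\le n/100$ is chosen below. Join $V_1$ completely to $V_2$, and $V_3$ completely to $V_4$, by *strong* edges of weight $1$. Join $V_1\cup V_2$ completely to $V_3$ by *weak* edges of weight $\eta=1/50$.

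Call an assignment *canonical* if it takes the values $(\sigma,-\sigma,\sigma',-\sigma')$ on the four classes, for some signs $\sigma,\sigma'$. Such an assignment cuts every strong edge. The choice $\sigma'=\sigma$ is worse than $\sigma'=-\sigma$ by $\eta n\nu/2$.

Call a block *balanced* if it contains at least $s/5$ vertices of each class. By Hoeffding's inequality for sampling without replacement [13], a block is unbalanced with probability at most $4e^{-0.003s}$. For $c\le0.001$, all blocks under consideration are therefore balanced with probability tending to $1$ as $s\to\infty$.

Suppose they are balanced. Suppose also that during the first sweep
$$
\Big|\sum_{l\notin U_j}W_{il}x^0_l\Big|\le\frac s{100}\qquad\text{for all }i,j. \tag{9}
$$
We show that the first block chooses a canonical assignment, and that this choice is never revised.

*The first block is canonical.* Compare any assignment on $S_1$ with a nearest canonical one, and let $D$ be the set where they differ. This set contains at most half the vertices of each of the two strong complete bipartite graphs on $S_1$. Each of these graphs has second Laplacian eigenvalue at least $s/5$, so at least $|D|s/10$ strong edges are lost. The gain is at most $\eta|D|s$ on weak edges inside $S_1$, and at most $|D|s/100$ on edges to unvisited vertices. Hence $D$ is empty at an optimum.

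*Every later block follows.* Let $F$ be the set of previously assigned vertices outside the current block, and suppose that $F$ carries a canonical assignment. The set $F$ is a union of balanced blocks, so $|F|\ge s$. Departing from that assignment on a subset $D$ of the current block loses at least $|D||F|/5$ on strong edges. It gains at most
$$\eta|D|(|F|+s)+|D|s/100\le|D||F|/20 .$$
So the canonical continuation is the unique optimum.

It remains to show that the first block chooses $\sigma'=\sigma$ with probability bounded away from zero. Put $N_a=|S_1\cap V_a|$ and $Z_a=\sum_{l\in V_a\setminus S_1}x^0_l$. Among canonical assignments, the first block minimizes $\sigma P+\sigma'Q+\sigma\sigma'J$, where
$$
\begin{aligned}
P&=N_1(Z_2+\eta Z_3)-N_2(Z_1+\eta Z_3),\\
Q&=N_3\big(Z_4+\eta(Z_1+Z_2)\big)-N_4Z_3,\\
J&=\eta N_3(N_1-N_2).
\end{aligned}
$$

*Case (a).* Take $\nu=\lfloor10^{-4}n/\sqrt s\rfloor$. Here (9) is automatic and $P=Q=0$, so the worse choice is made whenever $N_2>N_1$.

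Set aside $2\nu$ vertices of $V_1$, and let $N_0$ count those that fall in $S_1$. The variable $\xi=N_2-(N_1-N_0)$ is symmetric. Since $s\le n/2$, it satisfies $\mathbb E\xi^2\ge s/5$. Sampling with replacement can only increase the mean of a convex function of the sum [13, Theorem 4], so $\mathbb E\xi^4\le3s^2$. The Paley–Zygmund and Markov inequalities give
$$
\Pr\big(\xi\ge\sqrt{s/10}\big)\ge\frac1{600},\qquad \Pr\big(N_0\ge\sqrt{s/10}\big)\le\frac1{1200}.
$$
Thus $\Pr(N_2>N_1)\ge1/1200$. The loss is $\eta n\nu/2\ge cn^2/\sqrt s=c\sqrt p\,n^{3/2}$.

*Case (b).* Take $\nu=\lfloor10^{-4}p\sqrt n\rfloor$. Then
$$\mathbb E(N_1-N_2)^2\le(2\nu/p)^2+s\le n,$$
so $|N_1-N_2|\le10\sqrt n$ with probability at least $0.99$. Condition on a balanced first partition with this property. Then $|J|\le s\sqrt n/5$.

The $Z_a$ are now independent, and each is a sum of between $n/10$ and $n$ independent signs. By the central limit theorem, for large $s_0$ the event
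$$Z_1,\,-Z_2,\,Z_3,\,-Z_4\in[\sqrt n,\,2\sqrt n]$$
has probability at least an absolute constant $c_0>0$. On this event $P,Q\le-s\sqrt n/3<-|J|$, so the unique minimizer is $\sigma=\sigma'=1$.

By Kolmogorov's maximal inequality, the probability that some sum $\sum_{l\in V_a\setminus U_j}x^0_l$ exceeds $s/200$ in absolute value is at most $200^2n/s^2\le200^2c^2$. If no such sum does, then (9) holds. Choose $c$ so that $200^2c^2\le c_0/2$. The loss is $\eta n\nu/2\ge cp\,n^{3/2}$.

In both cases, taking $c$ small and then $s_0$ large completes the proof. ∎

When $p$ is a small constant times $\sqrt n$, a random start can therefore lose a constant fraction of the optimum. From the origin, the expected loss with the same $p$ is $O(n^{7/4})$.

### 3.3 Arbitrary starting points

From an arbitrary cut, drawing new blocks in every sweep still gives a guarantee, and its limiting value can be computed exactly.

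**Theorem 3.3.** *Consider Max-Cut with $p\ge2$ equal blocks.*

(a) *For every $x^0\in\{\pm1\}^n$ and every $k\ge1$,*
$$
\mathbb E\operatorname{cut}(x^k)\ge\Big(1-\big(1-\tfrac1p\big)^{2k}\Big)\frac{n-1}{2n-s-1}\,\mathrm{OPT}.
$$
*For fixed $p$, the fraction tends to $p/(2p-1)$ as $n\to\infty$.*

(b) *Fix $p$ and $\epsilon\in(0,\frac12)$. There is $c'=c'(p,\epsilon)>0$ such that, for all large multiples $n$ of $4p$, some weighted graph has a cut $x^0$ with*
$$\operatorname{cut}(x^0)\le\Big(\frac p{2p-1}+\epsilon\Big)\mathrm{OPT}$$
*that remains unchanged for $e^{c'n}$ sweeps with probability at least $1-e^{-c'n}$.*

*Proof.* (a) Let $x$ be the current cut, $x^*$ an optimal cut, and $S$ the first block of the next sweep. Consider the two candidates $x^*_S$ and $-x^*_S$ for this block. Their interactions with the fixed variables have opposite signs. So one of them gives an objective value of at most $f(x_{S^c})+f(x_S^*)$, where restricted vectors are extended by zero. Later blocks cannot increase $f$. Therefore
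$$
\mathbb Ef(x^{k+1})\le\pi_0\,\mathbb Ef(x^k)+\pi_2f^*,\qquad \pi_0=\frac{(n-s)(n-s-1)}{n(n-1)},\quad\pi_2=\frac{s(s-1)}{n(n-1)}.
$$
Put $\vartheta=\pi_2/(1-\pi_0)=(s-1)/(2n-s-1)$. Iterating, and using $\operatorname{cut}(x^0)\ge0$ and $\omega\ge\mathrm{OPT}$, we obtain
$$
\mathbb E\operatorname{cut}(x^k)\ge(1-\pi_0^k)\Big[\frac\omega2+\vartheta\Big(\mathrm{OPT}-\frac\omega2\Big)\Big]\ge(1-\pi_0^k)\,\frac{1+\vartheta}2\,\mathrm{OPT}.
$$
Since $\pi_0\le(1-1/p)^2$, this is the stated bound.

(b) Take four classes of size $n/4$. Put weight $1$ on all $V_1V_2$ and $V_3V_4$ pairs, and weight $\eta=1-1/p-\epsilon$ on all $V_2V_3$ and $V_4V_1$ pairs. The graph is bipartite. The cut $x^0=(+,-,-,+)$ cuts exactly the edges of weight $1$, so its ratio is
$$\frac1{1+\eta}\le\frac p{2p-1}+\epsilon .$$

Suppose a block contains at most a fraction $q=1/p+\epsilon/2$ of each class. If fractions $u_a\le q$ of the classes are flipped, the fraction of $V_aV_b$ edges that change status is
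$$u_a+u_b-2u_au_b\in\big[(1-q)(u_a+u_b),\ u_a+u_b\big].$$
The change in the cut value is therefore at most $(n/4)^2\,(\eta-1+q)\sum_au_a$. This is negative unless no vertex is flipped, so the block leaves $x^0$ unchanged.

By Hoeffding's inequality, a block violates the condition with probability at most $4e^{-c''n}$, where $c''>0$ depends only on $p$ and $\epsilon$. A union bound over the blocks completes the proof. ∎

## 4 Summary

One scaled sweep of RAC-ADMM from the origin, with globally solved blocks, satisfies a global error bound on problem (1). The reason is that any assignment of a random set of variables, even one fitted to that set, can be continued on the next random block with little loss. The consequences and limits of the analysis are as follows.

- The size of the first block determines the guarantee. Later blocks can be as small as a single variable.
- For Max-Cut, the center of the cube is the best of the three kinds of starting point studied, in the worst case and in the ranges covered by Theorems 3.2 and 3.3. Using it requires no change to the block solver.
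- The error is additive and the constants are not optimized. The bounds are informative for dense data with few constraints, and for graphs whose average degree is large compared with $p$. They do not account for the small gaps reported in [17] on very sparse graphs, and we have no useful bound for the quadratic assignment problem.
- With linear constraints, the guarantee concerns the first iterate, which a solver can store. We prove nothing about later multiplier iterations on nonconvex problems.
- The lower bounds concern iteration (2). They do not cover the perturbation step of the solver in [17], whose effect remains open.

## References

[1] S. Agrawal, Z. Wang and Y. Ye, *A dynamic near-optimal algorithm for online linear programming*, Oper. Res. 62 (2014).

[2] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, *Random sampling and approximation of MAX-CSPs*, J. Comput. System Sci. 67 (2003).

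[3] S. Arora, D. Karger and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, J. Comput. System Sci. 58 (1999).

[4] B. Barak, M. Hardt, T. Holenstein and D. Steurer, *Subsampling mathematical relaxations and average-case complexity*, arXiv:0911.5526.

[5] X. Bei and W. Wu, *The optimizer's windfall: bounding hindsight gain under random restrictions*, arXiv:2611.03468.

[6] I. Bender and R. Krauthgamer, *Optimal sample complexity for Max-Cut*, arXiv:2611.03205.

[7] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[8] C. Chen, B. He, Y. Ye and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program. 155 (2016).

[9] S. Cipolla and J. Gondzio, *Random multi-block ADMM: an ALM based view for the QP case*, arXiv:2012.09230.

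[10] D. Fotakis, M. Lampis and V. Th. Paschos, *Sub-exponential approximation schemes for CSPs: from dense to almost sparse*, arXiv:1507.04391.

[11] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999).

[12] S. He, *Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound*, arXiv:2611.00682.

[13] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963).

[14] M. Hong, Z.-Q. Luo and M. Razaviyayn, *Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems*, arXiv:1410.1390.

[15] C. Mathieu and W. Schudy, *Yet another algorithm for dense max cut: go greedy*, Proc. SODA, 2008.

[16] A. Maurer, *A vector-contraction inequality for Rademacher complexities*, Proc. Algorithmic Learning Theory, 2016.

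[17] K. Mihić, M. Zhu and Y. Ye, *Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization*, arXiv:1903.01786.

[18] M. Rudelson and R. Vershynin, *Sampling from large matrices: an approach through geometric functional analysis*, J. ACM 54 (2007).

[19] K. Sun, M. Sun and W. Yin, *Decomposition methods for global solutions of mixed-integer linear programs*, arXiv:2102.11980.

[20] R. Sun, Z.-Q. Luo and Y. Ye, *On the efficiency of random permutation for ADMM and coordinate descent*, arXiv:1503.06387.

[21] Y. Wang, W. Yin and J. Zeng, *Global convergence of ADMM in nonconvex nonsmooth optimization*, arXiv:1511.06324.

[22] G. Yuan, L. Shen and W.-S. Zheng, *A hybrid method of combinatorial search and coordinate descent for discrete optimization*, arXiv:1706.06493.
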